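\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fK}{\mathcal{K}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\attd}{\text{$A^\top_t$TD}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{An Exact Gap Threshold for Double Sampling\\ from a Single Ergodic Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Temporal Difference learning (GTD) stabilizes off-policy learning with a second set of weights. The $\attd$ algorithm of \citet{qz} removes those weights by multiplying two samples that lie $f(t)$ steps apart on one trajectory. Its analysis needs a finite, geometrically mixing Markov chain, whereas GTD converges on every stationary ergodic data stream. We determine when $\attd$ has the same guarantee. For learning rates $\alpha_t\propto1/t$ and regularly growing $f$, it converges almost surely on every such stream if and only if $\sum_t\alpha_t/f(t)<\infty$. Thus a gap of $\ln t\,(\ln\ln t)^{1+\epsilon}$ always works, with no mixing assumption, and a gap of $\ln t\,\ln\ln t$ does not. Sufficiency follows from a new pointwise ergodic theorem for products of observations at times $t$ and $t+f(t)$. Necessity holds for every nondecreasing gap, and already on an on-policy mixing problem with one feature.
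\end{abstract}

\section{Introduction}

Temporal difference learning (TD) can diverge when it is trained off-policy with function approximation. GTD \citep{gtd} avoids this by descending the squared norm of the expected TD update. The gradient of that objective is a product of two expectations, which one sample cannot estimate without bias. GTD deals with this double sampling problem by tracking one factor in a second weight vector.

\citet{qz} replace the second vector with a delay. Their algorithm, $\attd$, estimates one factor at time $t$ and the other at time $t+f(t)$, and so stores about $f(t)$ transitions. They prove convergence on finite, irreducible, aperiodic chains when $f(t)/\ln t\to\infty$ and $f$ does not grow too quickly, and they ask for the slowest possible gap function. Their proof rests on the exponential decay of correlations.

GTD needs no such decay. It converges as soon as time averages converge, which covers continuous states, periodic or deterministic dynamics, partial observability, and long-range dependence. This leaves a basic question. \emph{Can a delay replace the second set of weights on every ergodic data stream, and if so, how long must it be?} It is not clear that any delay should work. The gap is fixed before the stream is chosen, and the correlations of an ergodic stream may decay arbitrarily slowly or not at all.

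We answer both parts. For learning rates $\alpha_t\propto1/t$ and regularly growing gaps, the necessary and sufficient condition is
\begin{equation}\label{eq G}
\sum_{t=0}^\infty\frac{\alpha_t}{1+f(t)}<\infty. \tag{G}
\end{equation}
In particular, the gap $\floor{\ln^2t}$ recommended by \citet{qz} works without any mixing, and so does the smaller gap $\floor{\ln t\,(\ln\ln t)^{1+\epsilon}}$. The gap $\floor{\ln t\,\ln\ln t}$ satisfies their assumptions, but it fails on a stream whose distant samples are asymptotically independent. Decorrelation of the two samples is therefore neither necessary nor sufficient for convergence.

The main work is a result in ergodic theory: \eqref{eq G} is the exact condition for the strong law of large numbers for $g_th_{t+f(t)}$ over all stationary ergodic processes.

\section{Background}

An agent follows a behavior policy and evaluates a target policy with discount factor $\gamma\in[0,1)$. At time $t$ it observes a feature vector $x_t\in\R^K$, an importance sampling ratio $\rho_t$, and a reward $R_{t+1}$. Define
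\[
\hat A_t\doteq\rho_tx_t(\gamma x_{t+1}-x_t)^\top,\qquad\hat b_t\doteq\rho_tR_{t+1}x_t,
\]
and let $A$ and $b$ be their stationary means. The goal is the TD fixed point $w_*\doteq-A^{-1}b$. TD adds $\alpha_t(\hat A_tw_t+\hat b_t)$ to $w_t$. GTD uses
\[
\nu_{t+1}\doteq\nu_t+\alpha_t(\hat A_tw_t+\hat b_t-\nu_t),\qquad w_{t+1}\doteq w_t-\alpha_t\hat A_t^\top\nu_t.
\]
Given a gap function $f:\mathbb N\to\mathbb N$, the update of $\attd$ is
\[
w_{t+1}\doteq w_t-\alpha_t\hat A_{t+f(t)}^\top(\hat A_tw_t+\hat b_t).
\]

We say that a sequence $\{c_t\}$ \emph{averages to} $c$ if $\frac1n\sum_{t<n}c_t\to c$. A stationary process with shift $T$ is \emph{mixing} if $\Pr(E\cap T^{-k}E')\to\Pr(E)\Pr(E')$ for all events $E,E'$. This implies ergodicity. A \emph{logarithmico-exponential function} is built from $t$ and real constants by finitely many arithmetic operations, logarithms, and exponentials. This class is closed under differentiation, and its members are eventually monotone \citep{hardy}. We write $e(\theta)\doteq\exp(2\pi\mathrm i\theta)$. Constants denoted by $C$ may change from line to line.

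\section{$\attd$: How Slowly Can the Gap Grow?}

We use three assumptions.

\begin{assumption}\label{as stream}
The stream $\{(x_t,\rho_t,R_{t+1})\}$ is stationary and ergodic, $\E[\norm{\hat A_0}^2+\norm{\hat b_0}^2]<\infty$, and $A$ is nonsingular.
\end{assumption}

Almost sure statements carry over to any law that is absolutely continuous with respect to the stationary one. Hence irreducible positive recurrent chains on countable spaces are covered from every initial state.

\begin{assumption}\label{as lr}
The learning rates are $\alpha_t=C_\alpha/(t+1)$ for some $C_\alpha>0$.
\end{assumption}

This is the natural schedule under ergodicity alone. Rates that decay more slowly average over windows of length $o(t)$, and the pointwise ergodic theorem can fail along such windows \citep{bjr}.

\begin{assumption}\label{as gap}
For large $t$, $f(t)=\floor{\phi(t)}$, where $\phi$ is a nondecreasing logarithmico-exponential function and $\phi(t)=\fO(t^\tau)$ for some $\tau\in(0,\frac12)$.
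\end{assumption}

The growth bound is the one that \citet{qz} impose at this learning rate. Some regularity is also needed. For example, a gap that is always even cannot decorrelate a process of period two.

\begin{theorem}\label{thm main}
Let Assumption~\ref{as lr} hold.
\begin{enumerate}
\item[(i)] If $f$ satisfies Assumption~\ref{as gap} and \eqref{eq G}, then the iterates of $\attd$ converge to $w_*$ almost surely on every stream satisfying Assumption~\ref{as stream}.
\item[(ii)] Let $f$ be any nondecreasing function that violates \eqref{eq G}, and let $\gamma\in[0,1)$. There is an on-policy Markov reward process with $K=1$, a compact state space, and continuous feature and reward functions, whose stream is mixing and satisfies Assumption~\ref{as stream}, on which $\Pr(w_t\to w_*)=0$ for every $w_0$ and every $C_\alpha$.
\end{enumerate}
\end{theorem}

A deterministic lemma reduces both parts to statements about averages. Results of this type are classical \citep{wz,kouritzin}. Section~\ref{pf path} gives a short proof.

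\begin{lemma}\label{lem path}
Let Assumption~\ref{as lr} hold, and let $v_{t+1}=v_t-\alpha_t(G_tv_t+z_t)$. Suppose that $\norm{G_t}+\norm{z_t}\le u_t$, where $\{u_t\}$ averages to a finite limit.
\begin{enumerate}
\item[(a)] If $\{z_t\}$ averages to $0$ and $\{G_t\}$ averages to a matrix $G$ whose eigenvalues have positive real parts, then $v_t\to0$.
\item[(b)] If $v_t\to0$, then $\{z_t\}$ averages to $0$.
\end{enumerate}
\end{lemma}

The coefficients of GTD are stationary, and its mean dynamics are stable \citep{gtd}. So part (a) and Birkhoff's theorem show that GTD converges under Assumptions~\ref{as stream} and~\ref{as lr}. The coefficients of $\attd$ are not stationary, and Birkhoff's theorem does not apply to them.

The following heuristic explains \eqref{eq G}. During $[N,2N]$ the gap takes about $L=N\phi'(N)$ values. A stream can mislead the algorithm by being nearly periodic, with period $f(t)$, around each time $t$ in this window. A stationary stream has no clock, so it must guess the time origin to within $N/L$. The guess succeeds with probability about $1/L$. Each attempt spends a constant amount of the entropy of the local spectrum of the stream, and only about $\ln\phi$ is available at lags up to $\phi$. The expected number of successes is then about
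\[
\int\frac{d\ln\phi(t)}{t\phi'(t)}=\int\frac{dt}{t\phi(t)}.
\]
Section~\ref{sec pos} proves that no stream can do better. Section~\ref{sec neg} builds one that does this well.

\section{Asymptotic Convergence Analysis of $\attd$}\label{sec pos}

\begin{theorem}\label{thm erg}
Let $f$ satisfy Assumption~\ref{as gap} and \eqref{eq G}. For every stationary ergodic process $\{(g_t,h_t)\}$ in $\R^2$ with finite second moments,
\[
\lim_{n\to\infty}\frac1n\sum_{t<n}g_th_{t+f(t)}=\E[g_0]\,\E[h_0]\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
\textbf{Reduction.} Extend the process to two-sided time, and write $g_t=g\circ T^t$ and $h_t=h\circ T^t$. The map $t\mapsto t+f(t)$ is eventually injective, and $f(t)=o(t)$. So the Cauchy--Schwarz inequality and Birkhoff's theorem give
\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{t<n}g_th_{t+f(t)}\Big|\le\norm g_{L^2}\norm h_{L^2}\quad\text{a.s.}
\]
It is therefore enough to treat $g$ and $h$ from sets with dense span in $L^2$. By ergodicity, the constants and the functions $h\circ T-h$ with $h$ bounded form such a set. Constant $h$ is covered by Birkhoff's theorem. It remains to show, for $|g|,|h|\le1$, that
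\[
c_t\doteq g_t\,(h_{t+f(t)+1}-h_{t+f(t)})
\]
averages to $0$. Since $|c_t|\le2$, it suffices to fix a rational $s\in(1,2]$ and prove that
\begin{equation}\label{eq goal}
\Sigma_j\doteq2^{-j}\sum_{2^j\le t<s2^j}c_t\longrightarrow0\quad\text{a.s.}
\end{equation}
From now on $j$ is large, and
\[
N\doteq2^j,\qquad L\doteq N\phi'(N),\qquad n\doteq\lceil\log_2L\rceil,\qquad\ell\doteq j-n.
\]
By Lemma~\ref{lem reg}, $t\phi'(t)$ increases to infinity, $L\le\phi(N)$, and $\ell$ is nondecreasing in $j$ and takes each value at most twice.

\textbf{Two estimates.} Let $U$ be an independent uniform variable on $[0,1)$. Then $g(y)\doteq g_{\floor{y+U}}$ and $h(y)\doteq h_{\floor{y+U}}$ are jointly stationary in $y\in\R$. Independently, take nested random partitions $\fD_0,\fD_1,\dots$ of $\R$, where $\fD_k$ consists of intervals of length $2^k$. To build them, shift the unit grid uniformly, and at each level toss a fair coin to choose between the two ways of pairing neighbors. Their joint law is translation invariant.

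Let $\Theta\doteq[-\frac12,\frac12]$. A \emph{field} is a bounded measurable complex random function $Z(y,\theta)$ on $\R\times\Theta$ that is computed from $g(\cdot)$, $h(\cdot)$, and the partitions by a rule commuting with translations. All fields are jointly stationary in $y$. We write $\norm{Z(y)}_1\doteq\int_\Theta|Z(y,\theta)|\,d\theta$. We let $Z_k(y,\theta)$ be the average of $Z(\cdot,\theta)$ over the interval of $\fD_k$ that contains $y$. The first estimate is an entropy bound, proved in Section~\ref{pf ent}.

\begin{lemma}\label{lem ent}
Let $Z$ be a field with $|Z|\le M$ and $\norm{Z(y)}_1\le1$. If every integer lies in at most $m$ of the intervals $[k_i,k_i')$, then
\[
\sum_i\E\norm{Z_{k_i}(0)-Z_{k_i'}(0)}_1^2\le Cm\ln(M+1).
\]
\end{lemma}

The second estimate, proved in Section~\ref{pf osc}, concerns the operator
\[
\fK Z(z)\doteq\int_\R\int_\Theta\kappa(t,\theta)Z(z+t,\theta)\,d\theta\,dt,\qquad
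\kappa(t,\theta)\doteq\frac{\mathbf 1_{[N,sN)}(t)}{N}\,(e(\theta)-1)\,e(\theta\floor{\phi(t)}).
\]

\begin{lemma}\label{lem osc}
Let $Z$ be a field.
\begin{enumerate}
\item[(a)] If $|Z|\le2p_j$ for a nonnegative field $p$ with $\norm{p(y)}_1\le1$, then $\E|\fK Z(0)|^2\le CL^{-1}\,\E\norm{Z(0)}_1$.
\item[(b)] In all cases, $\E|\fK Z(0)|^2\le CL^{-1/2}\,\E\norm{Z(0)}_1^2$.
\end{enumerate}
\end{lemma}

\textbf{Epochs.} Fix $\beta>1$ with $\tau(1+\beta^2)<1$. For large $i$, define $t_i$ by $\ln\phi(t_i)=\beta^i$, and let $\Lambda_i\doteq t_i\phi'(t_i)$. Since $t\phi'(t)$ increases,
\[
\int_{t_{i-1}}^{t_i}\frac{dt}{t\phi(t)}=\int_{t_{i-1}}^{t_i}\frac{d\ln\phi(t)}{t\phi'(t)}\ge\frac{\beta^i-\beta^{i-1}}{\Lambda_i}.
\]
Hence \eqref{eq G} implies
\begin{equation}\label{eq epochs}
\sum_i\beta^i/\Lambda_i<\infty.
\end{equation}
Epoch $i$ is the set $J_i\doteq\{j:t_i\le2^j<t_{i+1}\}$. For $j\in J_i$ we have $L\ge\Lambda_i$, and we use the window length $W\doteq\lceil\exp(\beta^{i+2})\rceil$. It satisfies $\phi(N)^\beta\le W\le\phi(N)^{\beta^2}+1$. As $\phi(2N)\le\phi(N)+L\le2\phi(N)$, we get
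\begin{equation}\label{eq window}
\phi(2N)/W\to0,\qquad WL/N\to0.
\end{equation}

\textbf{The local spectrum.} Put $\hat g(y,\theta)\doteq W^{-1/2}\sum_{a=0}^{W-1}g(y+a)e(-a\theta)$, define $\hat h$ in the same way, and let $\Psi\doteq\overline{\hat g}\,\hat h$. Then $|\Psi|\le W$, and $\norm{\Psi(y)}_1\le1$ by Parseval's identity. The field $\Psi$ is the same for all $j$ in an epoch.

Fix an integer $q\ge1$ and let $\epsilon\doteq2^{-q}$. Below, $C$ does not depend on $q$, while $C_q$ may. Split $\Theta$ into $M\doteq2^{n+q}$ equal cells, and let $I(\theta)$ be the cell containing $\theta$. With $k_0\doteq\floor{\phi(N)}$, define the fields
\begin{align*}
\Delta&\doteq\Psi_{\ell-q}-\Psi_{\ell+q},\qquad\qquad p(y,\theta)\doteq M\int_{I(\theta)}|\Psi(y,\theta')|\,d\theta',\\
V(y,\theta)&\doteq\mathbf 1\{\norm{\Delta(y)}_1>\epsilon\}\;M\int_{I(\theta)}e(k_0(\theta'-\theta))\,\Delta(y,\theta')\,d\theta'.
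\end{align*}
They satisfy $p\le M$, $\norm{p(y)}_1\le1$, and
\begin{equation}\label{eq V}
\norm{V(y)}_1\le\epsilon^{-1}\norm{\Delta(y)}_1^2,\qquad|V|\le p_{\ell-q}+p_{\ell+q}.
\end{equation}
Section~\ref{pf approx} shows that $V$ determines $\Sigma_j$ up to a small error.

\begin{lemma}\label{lem approx}
For all large $j$ and on every sample path, $|\Sigma_j-\fK V(0)|\le C\epsilon$.
\end{lemma}

\textbf{Summation.} Write $V=V'+V''$, where $V'$ has the same argument as $V$ and has modulus $\min(|V|,2p_j)$. By \eqref{eq V}, $|V''|\le|p_{\ell-q}-p_j|+|p_{\ell+q}-p_j|$. We apply Lemma~\ref{lem osc}(a) to $V'$ and Lemma~\ref{lem osc}(b) to $V''$, and obtain
\begin{equation}\label{eq two}
\E|\fK V(0)|^2\le\frac{C_q}{L}\,\E\norm{\Delta(0)}_1^2+\frac{C}{\sqrt L}\sum_{\pm}\E\norm{p_{\ell\pm q}(0)-p_j(0)}_1^2.
\end{equation}

Consider the first term. As $j$ varies, the intervals $[\ell-q,\ell+q)$ cover each integer at most $4q$ times. By Lemma~\ref{lem ent} for $\Psi$, its sum over $j\in J_i$ is at most $C_q\ln(W+1)/\Lambda_i\le C_q\beta^i/\Lambda_i$.

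For the second term, group the indices $j\in J_i$ by the value of $n$, which is at least $\log_2\Lambda_i$ and eventually exceeds $q$. The field $p$ is the same throughout a group. The intervals $[j-n\pm q,j)$ cover each integer at most $2(n+q)$ times. By Lemma~\ref{lem ent} for $p$, the sum of this term over $J_i$ is at most
\[
\sum_{n\ge\log_2\Lambda_i}C\,2^{-n/2}(n+q)^2\le C_q\Lambda_i^{-1/3}.
\]

By \eqref{eq epochs}, $\Lambda_i\ge\beta^i$ for large $i$, and both bounds are summable in $i$. So the left side of \eqref{eq two} is summable in $j$, and $\fK V(0)\to0$ almost surely. Lemma~\ref{lem approx} gives $\limsup_j|\Sigma_j|\le C2^{-q}$ almost surely. Letting $q\to\infty$ proves \eqref{eq goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}(i)]
Let $d_t\doteq\hat A_tw_*+\hat b_t$, which has mean zero. The error $v_t=w_t-w_*$ obeys the recursion of Lemma~\ref{lem path} with
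\[
G_t=\hat A_{t+f(t)}^\top\hat A_t,\qquad z_t=\hat A_{t+f(t)}^\top d_t,\qquad u_t=\norm{\hat A_{t+f(t)}}\,(\norm{\hat A_t}+\norm{d_t}).
\]
Apply Theorem~\ref{thm erg} to each scalar product in these expressions. Almost surely, the three sequences average to $A^\top A$, to $0$, and to a finite number. Since $A^\top A$ is positive definite, Lemma~\ref{lem path}(a) gives $v_t\to0$.
\end{proof}

\section{Nonconvergence Analysis of $\attd$}\label{sec neg}

\begin{theorem}\label{thm bad}
Let $f$ be nondecreasing and violate \eqref{eq G}. There is a stationary mixing process $\{\xi_t\}$ in $\{-1,1\}$ with mean zero such that, almost surely, $\{\xi_t\xi_{t+f(t)}\}$ does not average to $0$.
\end{theorem}

\begin{proof}
If $f$ is bounded, it is eventually constant, and a symmetric two-state Markov chain that flips with probability $\frac14$ will do. So assume that $f$ is unbounded. Let $Q$ be a large absolute constant that is a power of two. We first select the time windows on which the averages will be large. The selection is carried out in Section~\ref{pf scales}.

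\begin{lemma}\label{lem scales}
There is a set $\fR$ of positive integers, called levels, together with powers of two $N_r$ and reals $L_r\ge1$ for $r\in\fR$, with the following properties. Here $B_r\doteq N_r/L_r$.
\begin{enumerate}
\item[(a)] On $[N_r,2N_r]$, $f$ takes at most $L_r$ values, all in $[2^r,2^{r+1})$.
\item[(b)] $\sum_{r\in\fR}1/L_r=\infty$, and $B_r\ge Q^32^r$.
\item[(c)] For levels $s>r$ we have $2^s\ge Q2^r$. Moreover, $s$ is either \emph{near} $r$, meaning $2^s\le B_r/Q^2$, or \emph{far} from $r$, meaning $2^s\ge QN_r$.
\end{enumerate}
\end{lemma}

\textbf{Folding time.} Choose $\chi_r\in(0,\frac14]$ with $\chi_r\to0$ and $\sum_{r\in\fR}\chi_r/L_r=\infty$. For each level, let $\{X^r_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on $\{*,0,1,\dots,2N_r-1\}$. It passes through the numbered states in order and then enters $*$. From $*$ it moves to $0$ with probability $\chi_r/(2N_r(1-\chi_r))$, and otherwise it stays. This chain is irreducible and aperiodic, and each numbered state has probability $\chi_r/(2N_r)$. The chains of different levels are independent.

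Cut the numbered states into consecutive segments of length $Q2^r$. For a state $i$ in the segment that starts at $a$, define
\[
k(i)\doteq f(\max(a,N_r)),\qquad d_r(i)\doteq k(i)\floor{(i-a)/k(i)},
\]
and set $d_r(*)\doteq0$. The folding map of level $r$ is $\omega_r(t)\doteq t-d_r(X^r_t)$. While the chain traverses a segment, $\omega_r$ is periodic with period $k(i)$. For every $t$,
\begin{equation}\label{eq fold}
0\le t-\omega_r(t)<Q2^r,\qquad\Pr(\omega_r(t+1)\ne\omega_r(t)+1)\le2^{-r},\qquad\Pr(\omega_r(t)\ne t)\le\chi_r.
\end{equation}
The middle bound holds because $d_r$ changes at most $Q$ times per segment.

Let $\Omega_r^n$ be the composition of the maps $\omega_s$ over the levels $r<s\le n$, with the largest level applied first. Conditioning on the maps already applied and using \eqref{eq fold}, we see that
\begin{equation}\label{eq trans}
\Pr\big(\Omega^n_r\text{ is not a translation on }[t,t+d]\big)\le d\sum_{s\in\fR,\,r<s\le n}2^{-s}\le d\,2^{-r}.
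\end{equation}
Take fair i.i.d.\ signs $\{\zeta_t\}_{t\in\mathbb Z}$, independent of the chains, and set $\xi^n_t\doteq\zeta_{\Omega^n_0(t)}$. The next lemma is proved in Section~\ref{pf mix}.

\begin{lemma}\label{lem mix}
The finite-dimensional laws of $\xi^n$ converge to those of a stationary mixing process $\xi$ with mean zero.
\end{lemma}

\textbf{Alignment.} Define
\[
\Gamma_r(\xi)\doteq\frac1{N_r}\sum_{N_r\le t<2N_r}\xi_t\xi_{t+f(t)}.
\]
Fix $n$. For a level $r\le n$, let $F_r$ be the event that $X^r$ is in a numbered state at most $B_r/Q$ at time $\Omega^n_r(0)$. Given the chains of the higher levels, this time is fixed, so the state has the stationary law. Hence $F_r$ is independent of those chains, and the events $F_r$ are independent of one another. The probability $P_r\doteq\Pr(F_r)$ does not depend on $n$ and lies in $[\chi_r/(2QL_r),\frac14]$. In particular, $\sum_rP_r=\infty$. Section~\ref{pf align} shows that $F_r$ makes $\Gamma_r$ large.

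\begin{lemma}\label{lem align}
If $Q$ is large enough, then $\Pr(\Gamma_r(\xi^n)\ge\frac12\mid F_r)\ge\frac12$ for every level $r\le n$.
\end{lemma}

Split $\fR$ into consecutive finite groups, in each of which $P\doteq\sum P_r$ lies in $[\frac14,\frac12]$. Take a group and an $n$ above it. Bonferroni's inequality, applied to the events $F_r\cap\{\Gamma_r(\xi^n)\ge\frac12\}$, gives
\[
\Pr\big(\Gamma_r(\xi^n)\ge\tfrac12\text{ for some $r$ in the group}\big)\ge\tfrac12P-\tfrac12P^2\ge\tfrac3{32}.
\]
This event involves finitely many coordinates, so the bound also holds for $\xi$. There are infinitely many groups, and therefore $\Pr(\limsup_r\Gamma_r(\xi)\ge\frac12)\ge\frac3{32}$. Shifting $\xi$ by one step changes $\Gamma_r$ by $\fO(L_r/N_r)=o(1)$. The last event is thus invariant, and by ergodicity it has probability one. If $\{\xi_t\xi_{t+f(t)}\}$ averaged to $0$, then $\Gamma_r(\xi)$ would tend to $0$. This proves the theorem.
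\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}(ii)]
Take $\xi$ from Theorem~\ref{thm bad}. Let the state be $S_t\doteq(\xi_t,\xi_{t+1},\dots)\in\{-1,1\}^{\mathbb N}$. There is one action, so $\rho_t=1$, and the transition is the shift $T$. On nonnegative continuous functions of $s=(s_0,s_1,\dots)$, the map that sends $x$ to
\[
s\mapsto\tfrac12\Big(\gamma x(Ts)+\sqrt{\gamma^2x(Ts)^2+4(2+s_0)}\Big)
\]
is a $\gamma$-contraction in the supremum norm. Use its fixed point as the feature. Then $x_t\ge1$ and $x_t(x_t-\gamma x_{t+1})=2+\xi_t$. Let $R_{t+1}\doteq\xi_t/x_t$. We obtain $\hat A_t=-(2+\xi_t)$ and $\hat b_t=\xi_t$, so $A=-2$ and $w_*=0$.

Lemma~\ref{lem path} applies to $v_t=w_t$, with $u_t=12$ and $z_t=-2\xi_t-\xi_t\xi_{t+f(t)}$. Almost surely, $\{\xi_t\}$ averages to $0$ and $\{\xi_t\xi_{t+f(t)}\}$ does not. By part (b) of that lemma, $w_t$ does not converge to $0$.
\end{proof}

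\section{Related Work}

The closest work is \citet{qz}, to whom the algorithm and the question of the slowest gap are due. They also treat other learning rates and prove a rate for a projected variant, always on finite chains. \citet{yao} studies a similar update with independently drawn samples. \citet{kifer} proves strong laws for functions of a process observed at several times, assuming sufficiently fast mixing.

In ergodic theory, \citet{bourgain} proves the almost sure convergence of the averages of $g_th_{2t}$. A recent preprint treats the times $t,2t,\dots,kt$ for mixing systems \citep{openai}. \citet{dks} and \citet{okeeffe} treat times with different growth rates, such as $\sqrt t$ and $t$. For one function, logarithmic perturbations of polynomial times are studied by \citet{bkqw} and \citet{bms}. To our knowledge, neither Theorem~\ref{thm erg} nor Theorem~\ref{thm bad} was known.

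For convergence in mean square, \citet[Corollary 1.4]{tsinas} shows that on weakly mixing systems the limit in Theorem~\ref{thm erg} holds for regular gaps with $f(t)/\ln t\to\infty$. Theorem~\ref{thm bad}, with $f(t)=\floor{\ln t\ln\ln t}$, shows that this corollary has no almost sure version, even for mixing systems.

Several of our tools have known origins. Lemma~\ref{lem ent} is a Pinsker-type telescoping bound, and its use to control bad scales is in the spirit of the entropy decrement argument of \citet{tao}. The proof of Lemma~\ref{lem osc}(b) uses the linearization and $TT^*$ method that is standard for Schr\"odinger maximal estimates \citep{carleson}. The folding maps are related to cutting and stacking with random spacers \citep{ornstein}.

\section{Conclusion}

A regularly growing delay can replace the second weight vector of GTD on all ergodic streams exactly when $\sum_t\alpha_t/f(t)$ converges. Storing $\fO(K\ln t\,(\ln\ln t)^{1+\epsilon})$ numbers is enough, and the exponent $1+\epsilon$ in the gap cannot be lowered to $1$. The threshold concerns deterministic nondecreasing gaps and the worst case over streams. Our counterexample has infinitely many states, and finite aperiodic chains admit smaller gaps. We do not know the corresponding threshold for products of three or more samples, where the spectral representation used here is unavailable.

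\begin{thebibliography}{99}\small
\bibitem[Bellow et~al.(1990)]{bjr} A.~Bellow, R.~Jones, and J.~Rosenblatt. Convergence for moving averages. \emph{Ergodic Theory Dynam. Systems}, 10, 1990.
\bibitem[Bergelson et~al.(2026)]{bms} V.~Bergelson, S.~Mondal, and Y.~Son. Weighted ergodic averages along subpolynomials in Hardy fields and applications. arXiv:2609.14939, 2026.
\bibitem[Boshernitzan et~al.(2005)]{bkqw} M.~Boshernitzan, G.~Kolesnik, A.~Quas, and M.~Wierdl. Ergodic averaging sequences. \emph{J. Anal. Math.}, 95, 2005.
\bibitem[Bourgain(1990)]{bourgain} J.~Bourgain. Double recurrence and almost sure convergence. \emph{J. Reine Angew. Math.}, 404, 1990.
\bibitem[Carleson(1980)]{carleson} L.~Carleson. Some analytic problems related to statistical mechanics. In \emph{Euclidean Harmonic Analysis}, Springer, 1980.
\bibitem[Donoso et~al.(2020)]{dks} S.~Donoso, A.~Koutsogiannis, and W.~Sun. Pointwise multiple averages for sublinear functions. \emph{Ergodic Theory Dynam. Systems}, 40, 2020.
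\bibitem[Hardy(1910)]{hardy} G.~H. Hardy. \emph{Orders of Infinity}. Cambridge University Press, 1910.
\bibitem[Kifer(2012)]{kifer} Y.~Kifer. A nonconventional strong law of large numbers and fractal dimensions of some multiple recurrence sets. \emph{Stoch. Dyn.}, 12, 2012.
\bibitem[Kouritzin(1996)]{kouritzin} M.~A. Kouritzin. On the convergence of linear stochastic approximation procedures. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem[O'Keeffe(2024)]{okeeffe} M.~O'Keeffe. Variational estimates for bilinear ergodic averages along sublinear sequences. arXiv:2411.07384, 2024.
\bibitem[OpenAI(2026)]{openai} OpenAI. Pointwise multiple ergodic averages for mixing transformations. Preprint, github.com/openai/math, 2026.
\bibitem[Ornstein(1972)]{ornstein} D.~S. Ornstein. On the root problem in ergodic theory. In \emph{Proc. Sixth Berkeley Symposium}, 1972.
\bibitem[Qian and Zhang(2025)]{qz} X.~Qian and S.~Zhang. Revisiting a design choice in gradient temporal difference learning. In \emph{ICLR}, 2025. arXiv:2308.01170.
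\bibitem[Stein(1993)]{stein} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem[Sutton et~al.(2009)]{gtd} R.~S. Sutton, C.~Szepesv\'ari, and H.~R. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. In \emph{Advances in Neural Information Processing Systems 21}, 2009.
\bibitem[Tao(2016)]{tao} T.~Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \emph{Forum Math. Pi}, 4, 2016.
\bibitem[Tsinas(2021)]{tsinas} K.~Tsinas. Joint ergodicity of Hardy field sequences. arXiv:2109.07941, 2021.
\bibitem[Walk and Zsid\'o(1989)]{wz} H.~Walk and L.~Zsid\'o. Convergence of the Robbins--Monro method for linear problems in a Banach space. \emph{J. Math. Anal. Appl.}, 139, 1989.
\bibitem[Yao(2023)]{yao} H.~Yao. A new gradient TD algorithm with only one step-size: convergence rate analysis using $L$-$\lambda$ smoothness. arXiv:2307.15892, 2023.
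\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[van der Corput; see {\citealp[Chapter VIII, \S1.2]{stein}}]\label{lem vdc}
Let $\Phi$ be smooth and real with $|\Phi''|\ge\mu>0$ on a bounded interval, and let $a$ be smooth and monotone there. Then $|\int e(\Phi)\,a|\le C\mu^{-1/2}\sup|a|$, where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem reg}
Let Assumption~\ref{as gap} and \eqref{eq G} hold, and put $\psi\doteq\ln\phi'$. For large $t$, the function $t\phi'(t)$ increases to infinity and is at most $\phi(t)$, and $\phi'$ decreases. For large $N$, with $L=N\phi'(N)$, and all $t\in[N,2N]$,
\[
\frac{L}{2N}\le\phi'(t)\le\frac LN,\qquad|\phi''(t)|\ge\frac{L}{8N^2},\qquad\psi''(t)\ge\frac1{8N^2},\qquad\phi'(2N)\le\frac{\phi'(N)}{\sqrt2}.
\]
Consequently $\ell=\floor{-\log_2\phi'(2^j)}$ is eventually nondecreasing in $j$ and takes each large value at most twice.
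\end{lemma}

\begin{proof}
Each function below is logarithmico-exponential, so it is eventually monotone and has a limit in $[-\infty,\infty]$. If $t\phi'$ were bounded, then $\phi=\fO(\ln t)$ and \eqref{eq G} would fail. So $t\phi'$ increases to infinity. By l'H\^opital's rule, $\lim t\phi'/\phi=\lim\ln\phi/\ln t\le\tau$. It follows that $\psi/\ln t\to-c$ for some $c\in[1-\tau,1]$. Two more uses of the rule give $t\psi'\to-c$ and $t^2\psi''\to c$. As $c>\frac12$, we eventually have $\psi'\le-1/(2t)$ and $\psi''\ge1/(2t^2)$. All the claims follow from these two bounds, the identity $\phi''=\psi'\phi'$, and the monotonicity of $t\phi'$.
\end{proof}

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem path}}\label{pf path}

(a) Fix a small $\eta>0$ and let $t_m\doteq\floor{\exp(m\eta/C_\alpha)}$. If a sequence $\{c_t\}$ averages to $c$, then summation by parts gives $\sum_{t_m\le t<t_{m+1}}\alpha_tc_t\to\eta c$. We use this for $u_t$, $G_t$, and $z_t$. Since $\norm{v_{t+1}-v_t}\le\alpha_tu_t(\norm{v_t}+1)$, Gronwall's inequality shows that for large $m$,
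\[
\norm{v_t-v_{t_m}}\le C\eta(\norm{v_{t_m}}+1),\qquad t_m\le t\le t_{m+1},
\]
with $C$ independent of $\eta$. Summing the recursion over the block then gives, for large $m$,
\[
\norm{v_{t_{m+1}}-(I-\eta G)v_{t_m}}\le C\eta^2(\norm{v_{t_m}}+1).
\]
By Lyapunov's theorem, there are a norm $|\cdot|$ and a constant $c_0>0$ such that $|(I-\eta G)v|\le(1-2c_0\eta)|v|$ for all small $\eta$. Thus $|v_{t_{m+1}}|\le(1-c_0\eta)|v_{t_m}|+C\eta^2$ for small $\eta$ and large $m$. Hence $\limsup_t\norm{v_t}\le C\eta$, and we let $\eta\to0$.

(b) Multiply the recursion by $t+1$ and sum. This gives
\[
C_\alpha\sum_{t<n}z_t=\sum_{t<n}v_t-nv_n-C_\alpha\sum_{t<n}G_tv_t.
\]
Each term on the right is $o(n)$, because $v_t\to0$ and $\sum_{t<n}\norm{G_t}=\fO(n)$. \qed

\subsection{Proof of Lemma~\ref{lem ent}}\label{pf ent}

By splitting the real and imaginary parts into positive and negative parts, we may assume $Z\ge0$. Adding $1$ leaves the differences unchanged, so we may assume $1\le Z\le M+1$ and $\norm{Z(y)}_1\le2$. Let $\eta(u)\doteq u\ln u$ and
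\[
H_k\doteq\E\int_\Theta\eta(Z_k(0,\theta))\,d\theta\in[0,\,2\ln(M+1)].
\]
Take $k\le k'$, and write $u=Z_k$ and $v=Z_{k'}$. Since $\eta''(x)=1/x$, Taylor's theorem gives
\[
\eta(u)-\eta(v)-\eta'(v)(u-v)\ge\frac{(u-v)^2}{2(u+v)}.
\]
For each $\theta$, the bounded stationary process $\eta'(v)(u-v)$ has integral zero over every interval of $\fD_{k'}$. Averaging it over $[0,Y]$ and letting $Y\to\infty$ shows that its mean is zero. By Cauchy--Schwarz and $\norm{u(0)+v(0)}_1\le4$,
\[
\E\norm{u(0)-v(0)}_1^2\le4\,\E\int_\Theta\frac{(u-v)^2}{u+v}(0,\theta)\,d\theta\le8(H_k-H_{k'}).
\]
So $H_k$ is nonincreasing, and the sum in the lemma is at most $8mH_0$. \qed

\subsection{Proof of Lemma~\ref{lem osc}}\label{pf osc}

We prove deterministic bounds for functions $Z$ with compact support in $y$. In case (a) and case (b) they are, respectively,
\begin{equation}\label{eq det}
\int|\fK Z|^2\le\frac CL\int\norm{Z(y)}_1\,dy,\qquad\int|\fK Z|^2\le\frac C{\sqrt L}\int\norm{Z(y)}_1^2\,dy.
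\end{equation}
To deduce the lemma, restrict a field to $y\in[0,Y+2N]$, which does not change $\fK Z$ on $[0,Y]$. Then take expectations in \eqref{eq det}, divide by $Y$, and let $Y\to\infty$.

We first remove the floor. Expanding the periodic function $u\mapsto e(-\theta(u-\floor u))$ in a Fourier series gives, for $u\notin\mathbb Z$,
\[
(e(\theta)-1)\,e(\theta\floor u)=\sum_{m\in\mathbb Z}a_m(\theta)\,e((\theta+m)u),\qquad|a_m(\theta)|=\frac{|e(\theta)-1|^2}{2\pi|\theta+m|}\le\frac{2\pi\theta^2}{|\theta+m|},
\]
with $a_m(0)=0$. The function has bounded variation, so the symmetric partial sums are uniformly bounded, and we may integrate term by term. For $\sigma\in\{\frac14,\frac12\}$ and $\theta\ne0$,
\begin{equation}\label{eq coef}
|a_m(\theta)|\,|\theta+m|^{-\sigma}\le C(1+|m|)^{-1-\sigma}.
\end{equation}

(a) By Lemmas~\ref{lem vdc} and~\ref{lem reg}, for every real $\mu$,
\[
\Big|\int\kappa(t,\theta)e(\mu t)\,dt\Big|\le C\sum_m|a_m(\theta)|\,(|\theta+m|L)^{-1/2}\le CL^{-1/2}.
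\]
For $I\in\fD_j$, let $Z^I$ be the restriction of $Z$ to $y\in I$, and let $p^I(\theta)$ be the value of $p_j$ on $I$. Minkowski's inequality, Plancherel's theorem, and Cauchy--Schwarz give
\[
\norm{\fK Z^I}_{L^2}\le\frac C{\sqrt L}\int_\Theta\Big(2p^I(\theta)\int_I|Z(y,\theta)|\,dy\Big)^{1/2}d\theta\le\frac C{\sqrt L}\Big(\int_I\norm{Z(y)}_1\,dy\Big)^{1/2}.
\]
The intervals $I$ have length $N$, so at most two of the functions $\fK Z^I$ are nonzero at any point. Squaring and summing over $I$ proves the first bound in \eqref{eq det}.

(b) By duality, it suffices to prove that for all $u\in L^2(\R)$,
\[
\Big\lVert\sup_\theta\Big|\int\kappa(y-z,\theta)u(z)\,dz\Big|\Big\rVert_{L^2(dy)}\le CL^{-1/4}\norm u_{L^2}.
\]
The integral is continuous in $\theta$, so the supremum is attained at a measurable $\theta(y)$. Fix $m$, write $\lambda(y)\doteq\theta(y)+m$ and $a(y)\doteq a_m(\theta(y))$, and define
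\[
U_mu(y)\doteq\frac{a(y)}N\int\mathbf 1_{[N,sN)}(y-z)\,e(\lambda(y)\phi(y-z))\,u(z)\,dz.
\]
It is enough to show that $\norm{U_m}\le C(1+|m|)^{-5/4}L^{-1/4}$.

Take $y\ne y'$ with $a(y)a(y')\ne0$, and put $d\doteq y-y'$, $\lambda\doteq\lambda(y)$, and $\lambda'\doteq\lambda(y')$. The kernel of $U_mU_m^*$ at $(y,y')$ is
\[
\frac{a(y)\overline{a(y')}}{N^2}\,\mathcal I,\qquad\mathcal I\doteq\int e\big(\lambda\phi(t+d)-\lambda'\phi(t)\big)\,dt,
\]
where $t$ and $t+d$ range over $[N,sN)$. It vanishes for $|d|\ge N$. Substitute $v=\phi(t)$, which makes the term with $\lambda'$ linear. The new phase $\Phi(v)$ satisfies
\[
|\Phi''(v)|=|\lambda|\,\frac{\phi'(t+d)}{\phi'(t)^2}\,|\psi'(t+d)-\psi'(t)|\ge\frac{|\lambda|\,|d|}{16NL}
\]
by Lemma~\ref{lem reg}. The Jacobian $1/\phi'(t)$ is monotone and at most $2N/L$. Lemma~\ref{lem vdc} gives $|\mathcal I|\le CN^{3/2}(L|\lambda||d|)^{-1/2}$. By symmetry, the same bound holds with $\lambda'$ in place of $\lambda$. We take the geometric mean of the two bounds and use \eqref{eq coef} with $\sigma=\frac14$. The kernel is then bounded in modulus by
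\[
C(1+|m|)^{-5/2}\,(LN|d|)^{-1/2}\,\mathbf 1\{|d|<N\}.
\]
The integral of this bound over $d$ is $C(1+|m|)^{-5/2}L^{-1/2}$. By Schur's test, this also bounds $\norm{U_mU_m^*}=\norm{U_m}^2$. \qed

\subsection{Proof of Lemma~\ref{lem approx}}\label{pf approx}

\emph{From $\Sigma_j$ to $\Psi$.} For integers $0\le k<W$, orthogonality gives
\[
\int_\Theta\Psi(t,\theta)e(k\theta)\,d\theta=\frac1W\sum_{a=0}^{W-1-k}g(t+a)h(t+a+k).
\]
With $k=\floor{\phi(t)}$, it follows that
\[
\fK\Psi(0)=\frac1{NW}\sum_{a=0}^{W-1}\int_N^{sN}g(t+a)\big[h(t+a+k+1)-h(t+a+k)\big]\,dt+\fO\Big(\frac{\phi(2N)}W\Big).
\]
The integrand equals $c_{\floor{t+a+U}}$ unless $t$ is within $W+1$ of an endpoint of $[N,sN)$ or of a jump of $\floor\phi$ in that interval. There are at most $L+1$ such jumps. Hence $\fK\Psi(0)-\Sigma_j=\fO(\phi(2N)/W+WL/N)$, which tends to $0$ by \eqref{eq window}.

\emph{From $\Psi$ to $\Delta$.} Note that $N/(2L)<2^\ell\le N/L$ and $\Psi-\Delta=(\Psi-\Psi_{\ell-q})+\Psi_{\ell+q}$. The kernel $\kappa$ is constant in $t$ on all but at most $L+3$ intervals of $\fD_{\ell-q}$. Only those exceptional intervals contribute to $\fK(\Psi-\Psi_{\ell-q})(0)$. Its modulus is therefore at most $4(L+3)2^{\ell-q}/N\le C\epsilon$.

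Next, for any interval $I$,
\[
\int_I\kappa(t,\theta)\,dt=\frac1N\sum_k\mu_k\big(e((k+1)\theta)-e(k\theta)\big),
\]
where $\mu_k$ is the length of $\{t\in I\cap[N,sN):\floor{\phi(t)}=k\}$. We have $\mu_k\le2N/L$. Since $\phi$ is concave, the nonzero $\mu_k$ increase with $k$, except possibly for the last one. Summation by parts bounds the integral by $C/L$. At most $2\epsilon L+2$ intervals of $\fD_{\ell+q}$ meet $[N,sN)$, so $|\fK\Psi_{\ell+q}(0)|\le C(\epsilon+1/L)$.

\emph{From $\Delta$ to $V$.} Discarding the times with $\norm{\Delta(y)}_1\le\epsilon$ changes $\fK\Delta(0)$ by at most $2\epsilon$. On $[N,sN)$ we have $0\le\floor{\phi(t)}-k_0\le L+1$. So for $\theta$ and $\theta'$ in the same cell,
\[
|\kappa(t,\theta')-\kappa(t,\theta)e(k_0(\theta'-\theta))|\le\frac{CL}{MN}\le\frac{C\epsilon}N.
\]
Average this over $\theta\in I(\theta')$ and use $\norm{\Delta(y)}_1\le2$. This gives $|\fK\Delta(0)-\fK V(0)|\le C\epsilon$. Adding the errors proves the lemma. \qed

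\subsection{Proof of Lemma~\ref{lem scales}}\label{pf scales}

Let $n_r$ be the number of integers $j\ge0$ with $2^r\le f(2^j)<2^{r+1}$. These $j$ are consecutive, and $n_r$ is finite. Since \eqref{eq G} fails, Cauchy condensation gives $\sum_rn_r2^{-r}=\infty$. Keep only those $r\ge4$ with $n_r\ge2^{r/2}$. The sum over them still diverges.

Among the last $\lceil n_r/2\rceil$ of these $j$ there are at least $n_r/4$ consecutive pairs. One pair must satisfy $f(2^{j+1})-f(2^j)\le2^{r+2}/n_r$. Set $N_r\doteq2^j$ and $L_r\doteq1+2^{r+2}/n_r$. Then (a) holds, and
\[
\sum_r1/L_r\ge\tfrac12\sum_r\min(1,n_r2^{-r-2})=\infty.
\]
The choice of $j$ ensures that $N_r\ge2^{\floor{n_r/2}}$, and that $N_r\ge2^{\floor{n_r/2}}N_{r'}$ for each kept $r'<r$. Also $L_r\le2^{r+3}$ and $n_r\ge2^{r/2}$. After discarding finitely many $r$, we therefore have $B_r\ge Q^32^r$, and $B_r\ge Q^3N_{r'}$ for all kept $r'<r$.

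Now keep one residue class modulo $\log_2Q$ on which $\sum1/L_r$ diverges. Say that $s>r$ conflicts with $r$ if $2^s\in(B_r/Q^2,QN_r)$. These intervals are pairwise disjoint, so each $s$ conflicts with at most one smaller $r$. Proceeding in increasing order, we can color the indices with two colors so that conflicting indices differ in color. Let $\fR$ be a color class on which $\sum1/L_r$ diverges. \qed

\subsection{Proof of Lemma~\ref{lem mix}}\label{pf mix}

The variable $\xi^n_t$ is a fixed function of $\zeta$ and of finitely many of the chains, observed in a bounded window around $t$. These processes are independent and mixing. So $\xi^n$ is stationary and mixing, and it has mean zero by the symmetry of $\zeta$.

For $r\le n$ we have $\xi^n_t=\xi^r_{\Omega^n_r(t)}$, and $\Omega^n_r$ is independent of $\xi^r$. By \eqref{eq trans}, the laws of $\xi^n$ and $\xi^r$ on $[0,d]$ differ by at most $d2^{-r}$ in total variation. Hence the limit $\xi$ exists, is stationary, and has mean zero.

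Fix $r$. We claim that $\Pr(\Omega^n_r(k)-\Omega^n_r(0)<k/2)\to0$ as $k\to\infty$, uniformly in $n$. Fix $M\ge1$ and follow the points $0$ and $k$ through the maps.
\begin{itemize}
\item The levels with $2^s\ge Mk$ preserve their difference, except with probability at most $2/M$, by \eqref{eq trans}.
\item There are at most $1+\log_2(4MQ)$ levels with $k/(4Q)<2^s<Mk$. Each fixes both points, except with probability at most $2\chi_s$. The sum of these probabilities tends to $0$ as $k\to\infty$.
\item The levels with $2^s\le k/(4Q)$ together move each point to the left by less than $k/2$.
\end{itemize}
Letting $k\to\infty$ and then $M\to\infty$ proves the claim.

Let $E$ and $E'$ be events that depend on the coordinates in $[0,d]$. Except with probability at most $2d2^{-r}$, the map $\Omega^n_r$ is a translation on $[0,d]$ and also on $[k,k+d]$. Condition on $\Omega_r^n$, and use the claim together with the mixing of $\xi^r$. This yields
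\[
\limsup_{k\to\infty}\;\sup_{n\ge r}\big|\Pr(\xi^n\in E\cap T^{-k}E')-\Pr(\xi^r\in E)\Pr(\xi^r\in E')\big|\le2d2^{-r}.
\]
The bound passes to $\xi$. Letting $r\to\infty$ proves mixing for cylinder events, and hence for all events. \qed

\subsection{Proof of Lemma~\ref{lem align}}\label{pf align}

Write $\Omega\doteq\Omega^n_r$. Call an integer $t$ \emph{interior} if $[t-4B_r/Q,\,t+4B_r/Q]$ lies in $[N_r,2N_r)$ and $f$ is constant on it. By Lemma~\ref{lem scales}(a,b), all but a fraction $C/Q$ of the integers in $[N_r,2N_r)$ are interior, where $C$ is absolute. Fix an interior $t$, and let $k\doteq f(t)<2^{r+1}$.

By \eqref{eq trans} and Lemma~\ref{lem scales}(c), each of the following events fails with probability at most $4/Q$:
\begin{enumerate}
\item $\Omega$ is a translation on $[t,t+k]$;
\item the composition of the maps of the levels far from $r$ is a translation on $[0,t]$.
\end{enumerate}
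These events depend only on the levels above $r$, so the bounds also hold given $F_r$. Suppose that both events and $F_r$ occur.

The far levels are applied first. The near levels then move each point to the left by less than $2B_r/Q$ in total. Hence $|\Omega(t)-\Omega(0)-t|\le2B_r/Q$. Set
\[
i\doteq X^r_{\Omega(0)}+\Omega(t)-\Omega(0).
\]
Then $|i-t|\le3B_r/Q$, so $i<2N_r$ and $X^r_{\Omega(t)}=i$. The segment containing $i$ starts within $4B_r/Q$ of $t$, so $k(i)=k$. If $i+k$ lies in the same segment, then $d_r(i+k)=d_r(i)+k$, and
\[
\omega_r(\Omega(t+k))=\omega_r(\Omega(t)+k)=\omega_r(\Omega(t)).
\]
In that case $\xi^n_{t+k}=\xi^n_t$.

Given $F_r$ and the higher levels, $X^r_{\Omega(0)}$ is uniform on a set of at least $Q2^r$ consecutive integers. So $i$ and $i+k$ lie in different segments with conditional probability at most $2k/(Q2^r)\le4/Q$. Altogether, $\Pr(\xi^n_{t+f(t)}\ne\xi^n_t\mid F_r)\le12/Q$ for every interior $t$. Therefore $\E[1-\Gamma_r(\xi^n)\mid F_r]\le C/Q$. For $Q\ge4C$, Markov's inequality gives the lemma. \qed

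\end{document}
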